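\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\DeclareMathOperator{\lev}{lev}

\begin{document}

\title{The Latency of Optimal-Sized\\ Stochastic Flow Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stochastic flow network routes a token through fair two-way splitters until it reaches an output. Zhou, Chen and Bruck showed that a probability $\frac ab$ in lowest terms needs exactly $\lceil\log_2 b\rceil$ splitters. Their optimal-sized networks can have expected latency linear in their size, and their networks with bounded latency are larger. In this paper we ask whether this tradeoff is real.

For a single probability it is not. Every rational probability, and every dyadic distribution on three outputs, has an optimal-sized network whose expected latency is below an absolute (very large) constant. For four outputs it is real. We give dyadic distributions whose only optimal-sized network, of size $n$, has expected latency above $n/6$, although one more splitter brings the latency below $4$. For networks with two inputs, no bounded number of extra splitters is enough. For an explicit pair of probabilities with optimal size $n$, the best expected latency with $k\le n-2$ extra splitters is $\frac23n2^{-k}+O(1)$.
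\end{abstract}

\section{Introduction}

The generation of one distribution from another goes back to von Neumann \cite{Neumann}. Knuth and Yao \cite{KY} found the least expected number of fair coin tosses needed for a given distribution, and showed that it is within two of the entropy. Their generating trees can be very large. Saad et al.\ \cite{FLDR} and Draper and Saad \cite{ALDR} used rejection to get much smaller samplers whose expected number of tosses is within six and two of the entropy, respectively. These samplers do not aim at the least possible size. Recent lower bounds of Draper and Saad \cite{DS} concern a different resource, the memory carried from one sample to the next.

Zhou, Chen and Bruck \cite{ZCB} made size the main objective. In their stochastic flow networks, each node is a splitter that sends a token along one of two edges, each with probability $\frac12$. The size of a network is its number of splitters. The expected latency $ET$ is the expected number of splitters that a token passes, counted with repetition. They proved that the optimal size for a probability $\frac ab$ in lowest terms is $n=\lceil\log_2b\rceil$. Wang \cite{Wang} obtained the same size in the setting of second-order cone representations, where latency plays no role.

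The optimal-sized construction of \cite{ZCB} satisfies $ET\le(\frac{3n}4+\frac14)\frac{2^n}b$, and a footnote there states the improvement $(\frac n2+\frac34)\frac{2^n}b$. It is also shown that this construction can have $ET\ge\frac n3+\frac23$. Two other constructions in \cite{ZCB} have bounded latency, with up to $n+3$ and $2(n-1)$ splitters. This leaves open whether linear latency is a defect of one construction or the price of optimal size. To our knowledge, neither a sublinear upper bound at optimal size nor an unbounded lower bound for all optimal-sized networks was known.

We answer this question as follows. A number is called dyadic if its denominator is a power of two.
\begin{enumerate}
\item \emph{No tradeoff for probabilities:} Every rational probability, and every dyadic distribution on three outputs, has an optimal-sized network with $ET$ bounded by an absolute constant. The constant is too large for practical use, so we also give a simple network for $\frac ab$ with $n+2$ splitters and $ET<3\cdot\frac{2^n}b$.
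\item \emph{A tradeoff for four outputs:} There are dyadic distributions on four outputs for which the optimal size $n$ forces $ET>n/6$, while size $n+1$ allows $ET<4$. For dyadic distributions on a fixed number of outputs, linear latency is the worst possible at optimal size.
\item \emph{A tight tradeoff for two inputs:} A positive integer relation between the probabilities at two inputs forces large latency when the size is close to $\log_2b$, where $b$ is their common denominator. For an explicit family, we determine the best latency up to an additive $3$.
\end{enumerate}

Section \ref{sec_pre} contains notation and the construction of \cite{ZCB}. Section \ref{sec_opt} gives the new optimal-sized construction, and Section \ref{sec_alt} the simple alternative. Sections \ref{sec_four} and \ref{sec_two} treat four outputs and two inputs. Section \ref{sec_end} compares the results. Four technical lemmas are proved in the Appendix.

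\section{Preliminaries}\label{sec_pre}

\subsection{Absorbing Markov Chains}

A network has one input, except in Section \ref{sec_two}. A \emph{node} is a splitter or an output. We assume that every splitter is reachable from an input and that a token exits with probability one.

For a network of size $N$, let $Q$ be the matrix of transition probabilities between splitters. Then $M=2(I-Q)$ is an integer matrix. The spectral radius of $Q$ is less than one, so
\begin{equation}\label{eq_det}
\det(I-Q)=\exp\Big(-\sum_{i\ge1}\frac{\operatorname{tr}Q^i}{i}\Big)\in(0,1],
\end{equation}
and the value is $1$ exactly when the network has no loops. The probabilities of reaching a given output from the splitters form a vector $\mathbf h$ for which $M\mathbf h$ is an integer vector. This gives the size bound of \cite{ZCB}, together with its case of equality.

\begin{Lemma}\label{lem_size}
If a network of size $N$ realizes probabilities with least common denominator $b$, then $b$ divides $\det M$, and $0<\det M\le2^N$. If $b=2^N$, the network is loop-free.
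\end{Lemma}

\subsection{Levels and Backbones}

The \emph{level} $\lev(x)$ of a dyadic number $x$ is the least $i\ge0$ such that $2^ix$ is an integer. The level of a distribution is the largest level of its entries. Multiplication by an odd integer preserves the level. If $\lev(x)>\lev(y)$, then $\lev(x+y)=\lev(x)$.

A \emph{backbone} of length $\ell$ is a path of $\ell$ splitters that is entered only at its first splitter. The $i$th splitter has a \emph{side edge}, which an entering token takes with probability $2^{-i}$. The last splitter also has an \emph{end edge}, taken with probability $2^{-\ell}$. In a loop-free network, a backbone contributes less than $2$ to $ET$, and any other splitter contributes at most $1$.

\subsection{Zhou, Chen and Bruck's Construction}

Suppose that a token must be sent to three nodes with probabilities $p=(u,v,w)$, which we call weights, and that $\lev(p)=n\ge1$. Exactly two weights have level $n$, say $v\ge w$. Add a splitter that points to these two nodes, and let it replace the lighter one. The new weights
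$$p'=(u,\;v-w,\;2w)$$
have level $n-1$. We call this step a \emph{merge}, and $2w$ its \emph{cost}. After $n$ merges, $p$ is realized by a loop-free network of size $n$ \cite{ZCB}. This size is optimal by Lemma \ref{lem_size}.

Let $F(p)$ be the least expected latency of a loop-free network that realizes $p$ with at most $\lev(p)$ splitters. Then $F(p)\le\lev(p)$, and
\begin{equation}\label{eq_merge}
F(p)\le2w+F(p').
\end{equation}
If $p_i\ge\frac12$, the first splitter can point directly to output $i$. With $e_i$ the $i$th unit vector, $2p-e_i$ has level $n-1$, and
\begin{equation}\label{eq_root}
F(p)\le1+\tfrac12F(2p-e_i).
\end{equation}

\section{Optimal-Sized Construction with Bounded Latency}\label{sec_opt}

In this section we prove the following two theorems.

\begin{Theorem}\label{thm_three}
There is an absolute constant $C$ such that $F(p)\le C$ for every dyadic distribution $p$ on three outputs.
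\end{Theorem}

\begin{Theorem}\label{thm_prob}
Every probability $\frac ab\in(0,1)$ in lowest terms is realized by a network of the optimal size $n=\lceil\log_2b\rceil$ with $ET\le C\frac{2^n}b<2C$.
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{thm_prob}]
Apply Theorem \ref{thm_three} to $2^{-n}(a,b-a,2^n-b)$ and, as in \cite{ZCB}, feed the third output back to the input. The resulting probability is $\frac ab$, and the expected number of passes is $2^n/b$.
\end{proof}

For Theorem \ref{thm_three} we would like to put almost all splitters on backbones. Their side edges need a rich supply of nodes to point to. Since no splitter can be spared, these nodes must also do their share of raising the level. We first choose coordinates in which one coordinate of $p$ has a smaller level than $p$. The two coordinates can then be realized one after the other, each as a problem with two outputs.

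The proof uses the constants
$$\eta=2^{-8},\qquad\varepsilon=2^{-20},\qquad H=20\cdot2^{20}+1,$$
$$K_0=6H+30,\qquad J=3K_0+1.$$
We have not optimized them, and the resulting $C$ is of order $2^J$.

\subsection{Reduction to Central Distributions}

Call $p$ \emph{central} if its three entries lie in $[\frac18,\frac12)$. Suppose that $F\le C_0$ on central distributions, and let $C=\max\{4,C_0+1\}$. We show $F\le C$ by induction on the level. At level $0$ we have $F=0$.

If some entry is at least $\frac12$, then (\ref{eq_root}) gives $F(p)\le1+C/2$. Otherwise, a noncentral $p$ has one entry $w\in(0,\frac18)$ and two entries in $(\frac38,\frac12)$.

If $\lev(w)<\lev(p)$, the merge uses the two large entries and creates a weight above $\frac34$. Then $F(p)\le2+C/2\le C$.

If $\lev(w)=\lev(p)$, the merge doubles $w$, and $2w$ again has the top level. Repeat until this weight lies in $[\frac18,\frac14)$. All weights stay below $\frac12$, so the final distribution is central. The total cost is less than $1$, and $F(p)\le C_0+1$.

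It remains to bound $F(p)$ for central $p$. Let $n=\lev(p)$. We may assume $n\ge2J$, since $F(p)\le n$.

\subsection{Choice of Coordinates}

We will name the outputs $U,V,Z$ and choose coprime integers $\mu\ge\nu\ge0$ with $\mu+\nu\le2^{J+1}$. Given such a choice, write $\mu=2^s\mu_0$ with $\mu_0$ odd, and put
$$k=\lceil\log_2(\mu+\nu)\rceil,\qquad L=\lev(\mu p_U-\nu p_V),$$
$$K=n-k-L.$$
If $K\ge0$, then $L\le n-k\le n-s$, and
\begin{equation}\label{eq_pv}
\lev(p_V)\le n-s.
\end{equation}
This is trivial for $s=0$. For $s\ge1$ it holds because $\nu$ is odd and $\nu p_V=\mu p_U-(\mu p_U-\nu p_V)$.

We claim that the choice can be made so that
\begin{equation}\label{eq_K}
K\ge2s+K_0.
\end{equation}
There are more than $2^{2J}$ integer vectors $\phi=(\phi_1,\phi_2,0)$ with $0\le\phi_1,\phi_2\le2^J$. Two of them give the same residue of $\phi\cdot2^np$ modulo $2^{2J}$. Divide their difference by the greatest common divisor of its entries, and let $2^e$ be the largest power of two in this divisor. The entries of the resulting vector $\phi$ differ by at most $2^{J+1-e}$, and $\lev(\phi\cdot p)\le n-2J+e$.

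Subtracting the middle entry from all entries, and changing the sign if necessary, does not change this level. So we may assume that $\phi$ has entries $\mu,-\nu,0$ at $U,V,Z$, with $\mu\ge\nu\ge0$ coprime. Then $k\le J+1-e$, and $K\ge J-1=3K_0$.

If $s\le K_0$, this proves (\ref{eq_K}). If $s>K_0$, then $\lev(p_V)\le n-K_0$ by (\ref{eq_pv}). In that case exchange the names $U$ and $V$ and take $(\mu,\nu)=(1,0)$. Now $k=s=0$ and $K\ge K_0$, so (\ref{eq_K}) holds again.

Next, put
$$g=s+2H+8,\qquad\ell=L-g.$$
If $\ell<3\mu+9$, then $L$ and $\mu+\nu$ are both bounded by absolute constants, and Lemma \ref{lem_short} in the Appendix bounds $F(p)$. From now on we assume $\ell\ge3\mu+9$.

\subsection{The Construction}

The network has three parts: an auxiliary node with at most $k$ splitters, an upper part with at most $L$, and a lower part with at most $K$. The token starts in the upper part.

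\emph{Step 1: The auxiliary node.} Using at most $k$ merges, build a node $Y$ with output distribution
$$(Y_U,Y_V,Y_Z)=2^{-k}(\nu,\;\mu,\;2^k-\mu-\nu).$$
If $k=0$, then $Y$ is the output $V$. In all cases $Y_V>\frac14$ and $Y_U,Y_Z\le\frac12$.

We also need a node $R$ that leads only to $U$ and $Z$, and reaches $U$ with a probability $r$ of level $s$. If $s=0$, take $R=U$ and $r=1$. If $s\ge1$, then $Y_V$ has level $k-s$, so the first $s$ merges do not involve $V$. They bisect the segment between $U$ and $Z$ repeatedly, and the $s$th new splitter serves as $R$.

\emph{Step 2: Splitting the target.} Let $\alpha_0$ be the multiple of $2^{-7}$ with $p_V-\alpha_0\in[2\cdot2^{-7},3\cdot2^{-7})$. Then $0<\alpha_0<\frac12$.

The $\mu_0-1$ numbers $2^{-10},2^{-13},\dots,2^{-(3\mu_0+4)}$ are units modulo $\mu_0$. Their subset sums cover all residues, because a nonempty proper subset of $\mathbb Z/\mu_0$ is not invariant under adding a unit. Add such a subset sum to $\alpha_0$ to obtain $\alpha$ such that $(p_V-\alpha)/\mu_0$ is dyadic. Then $\lev(\alpha)<\ell$ and $2^{-7}<p_V-\alpha<3\cdot2^{-7}$. Define
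$$\omega=\frac{p_V-\alpha}{Y_V},\qquad u=p_U-\omega Y_U,\qquad\beta=p_Z-\omega Y_Z.$$
It suffices to send the token to $V,Y,U,Z$ with probabilities $\alpha,\omega,u,\beta$. These numbers are dyadic, their sum is $1$, and
\begin{equation}\label{eq_range}
2^{-7}<\omega<\tfrac18,\qquad u,\beta\ge\tfrac1{16}.
\end{equation}
Moreover,
\begin{equation}\label{eq_lev}
\lev(\omega)\le L+K,\qquad\lev(u)=L+s.
\end{equation}
The first relation follows from (\ref{eq_pv}) and $\omega=2^{k-s}(p_V-\alpha)/\mu_0$. The second holds because $\mu u=(\mu p_U-\nu p_V)+\nu\alpha$ has level $L\ge1$.

\emph{Step 3: The upper part.} Place a backbone of length $\ell$ at the input, and divide its positions into three sets:
\begin{itemize}
\item $I_V$ consists of the positions of the ones in the binary expansion of $\alpha$;
\item $I_B$ consists of the positions $8,11,14,\dots$ up to $\ell$;
\item $I_U$ consists of the rest.
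\end{itemize}
The sets $I_V$ and $I_B$ are disjoint, and $I_U$ contains $1$ and all multiples of $3$ from $9$ to $\ell$. Put $\gamma=\sum_{i\in I_B}2^{-i}$, so that $2^{-8}\le\gamma<2^{-7}$.

Connect the side edges in $I_V$ to $V$. Leave those in $I_B$ \emph{open}. All open edges will later be connected to the lower part, which leads only to $Y$ and $Z$. In this step, the \emph{value} of a node is the probability of reaching $U$ from it without using an open edge. Thus, when we apply the lemmas of the Appendix, $U$ is output $1$ and an open edge is output $0$.

Add a splitter $S$ with one edge to $R$ and one open edge. Its value $r/2$ has level $s+1$. By Lemma \ref{lem_dense}, a further $H-1$ splitters give a set $D$ of nodes with $\varepsilon$-dense values. The last of them has level $s+H$.

The weights $2^{-i}$ for $i\in I_U$, followed by $2^{-\ell}$, have consecutive ratios at most $2^8$. Their sum is $1-\alpha-\gamma=u+\beta+(\omega-\gamma)$. By (\ref{eq_range}), the ratio of $u$ to this sum lies in $[\frac1{16},\frac{15}{16}]$. Lemma \ref{lem_round} therefore gives values $d_i$ of nodes in $D$, and a number $z\in[\eta,1-\eta]$, such that
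$$u=\sum_{i\in I_U}2^{-i}d_i+2^{-\ell}z.$$
By (\ref{eq_lev}), $\lev(z)\le g+s=2(s+H)+8$. So Lemma \ref{lem_ext}(a) builds a node of value $z$ from the last node of $D$, with at most $g-H$ splitters. Connect the side edges in $I_U$ to the nodes of values $d_i$, and the end edge to the node of value $z$. The upper part has at most $\ell+g=L$ splitters, and its input has value $u$.

Let $\rho$ be the probability that the token takes the open edge of $S$. This is also the probability that it goes from $S$ to $R$. We have
\begin{equation}\label{eq_rho}
\rho\le\varepsilon/2,\qquad\lev(\rho)=L.
\end{equation}
The inequality holds by Lemma \ref{lem_dense}, since $S$ is reached only through $D$. For the level, note that both edges of $S$ leave the upper part. Every other edge leaving the upper part is reached by paths that avoid $S$, so its probability has level at most $L-1$. Hence $u=\rho r+u'$ with $\lev(u')\le L-1$, and $\lev(\rho)\le L$. Since $\lev(u)=L+s$, we must have $\lev(\rho)=L$.

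Let $\sigma$ be the total probability of the open edges other than those in $I_B$ and the one at $S$. Then $\lev(\sigma)\le L$. Counting the tokens that have not been sent to $U$ or $V$ gives
\begin{equation}\label{eq_mass}
\omega+\beta=\gamma+\sigma+\rho+\rho(1-r).
\end{equation}

\emph{Step 4: The lower part.} Now let $Y$ be output $1$ and $Z$ be output $0$, so the value of a node is its probability of reaching $Y$. We must connect the open edges so that $Y$ receives probability $\omega$.

Start with a splitter of value $\frac12$. By Lemma \ref{lem_dense}, a further $H-1$ splitters give a set $D'$ of nodes with $\varepsilon$-dense values, the last of level $H$. Put $t=\omega/(\omega+\beta)$, which lies in $[2^{-7},\frac23]$. Connect the edges counted in $\sigma$ to a node of $D'$ whose value $d$ satisfies $|d-t|\le\varepsilon$.

Next, choose $x\in[\frac14,\frac34]$ with $\lev(x)\le K$ such that
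\begin{equation}\label{eq_x}
\lev(\omega-\rho x)=L+H+1.
\end{equation}
It is enough that the integer $2^Kx$ satisfies
$$(2^L\rho)(2^Kx)\equiv2^{L+K}\omega-2^{K-H-1}\pmod{2^{K-H}}.$$
Here $2^L\rho$ is odd by (\ref{eq_rho}), and the modulus is at most $2^{K-1}$. So there is a solution in the required range.

Let $\tau=(\omega-\rho x-\sigma d)/\gamma$. By (\ref{eq_mass}),
$$\gamma(\tau-t)=\sigma(t-d)+\rho(t-x)+t\rho(1-r),$$
so $|\tau-t|\le(\varepsilon+2\rho)/\gamma\le2^{-11}$. Let $i_0=\max I_B$. Lemma \ref{lem_round} gives values $d_i'$ of nodes in $D'$, and a number $y\in[\eta,1-\eta]$, such that
\begin{equation}\label{eq_omega}
\omega=\rho x+\sigma d+\sum_{i\in I_B\setminus\{i_0\}}2^{-i}d_i'+2^{-i_0}y.
\end{equation}
The terms $\sigma d$ and $2^{-i}d_i'$ have level at most $L+H$. So, by (\ref{eq_x}), the level of $y$ is exactly $K_1=L+H+1-i_0$. Since $\ell-2\le i_0\le\ell$,
$$s+3H+9\le K_1\le s+3H+11.$$
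Thus $K_1\ge2H+8$, and $K\ge2K_1+8$ by (\ref{eq_K}).

By Lemma \ref{lem_ext}(a), we can build a node of value $y$ from the last node of $D'$ with at most $K_1-H$ splitters. By Lemma \ref{lem_ext}(b), we can then build a node of value $x$ with at most $K-K_1$ splitters, all but at most $K_1+8$ of them on a backbone. The lower part has at most $K$ splitters in total. Connect the open edge of $S$ to the node of value $x$, and connect the side edges in $I_B$ as in (\ref{eq_omega}).

\emph{Step 5: Size and latency.} The token is sent to $V$, $U$ and $Y$ with probabilities $\alpha$, $u$ and $\omega$, and otherwise to $Z$. So the network realizes $p$. It is loop-free and has at most $k+L+K=n$ splitters. All but at most $k+g+2K_1+8$ of them lie on two backbones. Hence
$$F(p)\le k+g+2K_1+12,$$
which is bounded by an absolute constant because $s\le k\le J+1$. This completes the proof of Theorem \ref{thm_three}.\hfill$\square$

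\section{An Alternative Construction}\label{sec_alt}

If two extra splitters are allowed, the shared nodes can be built separately, as in the size-relaxed construction of \cite{ZCB}. The following variant improves both its size $n+3$ and its latency bound $6\cdot\frac{2^n}b$.

\begin{Theorem}\label{thm_alt}
Every probability $\frac ab$ with $2^{n-1}<b\le2^n$ and $n\ge1$ is realized with at most $n+2$ splitters and $ET<3\cdot\frac{2^n}b$.
\end{Theorem}

\begin{proof}
Let $p=2^{-n}(a,b-a,2^n-b)$. Build three splitters, one pointing to each pair of outputs. Every distribution of level at most $1$ is now the distribution of a node.

Either one entry of $p$ is at least $\frac12$, or two entries are at least $\frac14$. In both cases some node has a distribution $d$ with $d\le2p$ entrywise. Connect a side edge to this node and continue with $2p-d$. After a backbone of length $n-1$, the remaining distribution has level at most $1$, and the end edge can be connected. The expected latency is less than $3$. Finally, feed the third output back to the input.
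\end{proof}

\section{Distributions on Four Outputs}\label{sec_four}

We now show that Theorem \ref{thm_three} fails for four outputs. The idea is to force a slow subnetwork.

A \emph{ladder} consists of splitters $w_1,w_2,\dots$, where $w_i$ points to $w_{i-1}$ and $w_{i-2}$. Here $w_0$ is output $0$ and $w_{-1}$ is output $1$. The probability of output $1$ from $w_i$ is
$$x_i=\tfrac13\big(1-(-\tfrac12)^i\big).$$
For $i\ge1$, we have $\lev(x_i)=i$ and $2x_i=1-x_{i-1}$. The expected latency $T_i$ from $w_i$ satisfies $T_i=1+\frac12(T_{i-1}+T_{i-2})$ with $T_0=T_{-1}=0$. By induction,
\begin{equation}\label{eq_ladder}
\tfrac23i\le T_i\le\tfrac23(i+1).
\end{equation}

Let $j$ be a positive odd integer, and put $K=2j+1$, $\ell=K+1$ and $n=K+\ell$. Define a distribution $q$ on the outputs $0,1,2,3$ by
$$q_0=\frac{1-x_{K-1}}2+\frac{1-x_K}{2^\ell},\qquad q_1=\frac{x_{K-1}}2+\frac{x_K}{2^\ell},$$
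$$q_2=\frac12-\frac1{2^{\ell-1}},\qquad q_3=\frac1{2^\ell}.$$
For example, $j=1$ gives $n=7$ and $q=\frac1{128}(53,19,48,8)$.

\begin{Theorem}\label{thm_four}
The optimal size for $q$ is $n$. There is only one network of this size for $q$, up to renaming the splitters, and it has $ET>n/6$. There is a network of size $n+1$ for $q$ with $ET<4$.
\end{Theorem}

\begin{proof}
a) Take a ladder with $K$ splitters and a backbone of length $\ell$. Connect side edge $1$ to $w_{K-1}$, side edges $2,\dots,\ell-1$ to output $2$, side edge $\ell$ to output $3$, and the end edge to $w_K$. This network realizes $q$ with $n$ splitters. By (\ref{eq_ladder}),
$$ET\ge1+\tfrac12T_{K-1}\ge1+\frac{K-1}3>\frac n6.$$

b) Consider any network for $q$ with at most $n$ splitters. Both $q_0$ and $q_1$ have level $n$. By Lemma \ref{lem_size}, the network has exactly $n$ splitters and no loops. Order them as $v_1,\dots,v_n$ so that all edges go forward, and let $f_i$ be the probability of visiting $v_i$. Then $\lev(f_i)\le i-1$, and each edge from $v_i$ has probability $f_i/2$.

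Since $q_0$ and $q_1$ have level $n$, the splitter $v_n$ points to outputs $0$ and $1$, and $\lev(f_n)=n-1$. If $\lev(f_{i+1})=i\ge1$, then exactly one edge goes from $v_i$ to $v_{i+1}$, and $\lev(f_i)=i-1$. By descending induction, $v_1,\dots,v_n$ is a path, and each edge from $v_i$ has a probability of level exactly $i$.

It follows that the last splitter pointing to output $3$ is $v_{\lev(q_3)}=v_\ell$. The path alone gives this edge probability $2^{-\ell}=q_3$. So no other edge enters output $3$, and no other route leads to $v_\ell$. Thus $v_1,\dots,v_\ell$ is a backbone. Likewise, the last splitter pointing to output $2$ is $v_{\ell-1}$. The binary expansion of $q_2$ shows that the edges into output $2$ are exactly the side edges $2,\dots,\ell-1$.

The last $K$ splitters therefore lead only to outputs $0$ and $1$. Let $y_i$ be the probability of output $1$ from $v_{n+1-i}$, for $1\le i\le K$. We have $y_1=\frac12$. For $i\ge2$, $y_i$ is the average of $y_{i-1}$ and one of $0,1,y_1,\dots,y_{i-2}$. By induction $\lev(y_i)=i$.

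Side edge $1$ leads to a node whose probability $d$ of output $1$ is one of $0,1,y_1,\dots,y_K$. From $q_1=d/2+y_K/2^\ell$ we get
$$2^K(d-x_{K-1})=x_K-y_K.$$
The left side is an integer and the right side lies in $(-1,1)$, so both vanish. Comparing levels gives $y_K=x_K$ and $d=y_{K-1}=x_{K-1}$.

Now suppose $y_i=x_i$ and $y_{i-1}=x_{i-1}$, where $i\ge2$. The other edge from $v_{n+1-i}$ leads to a node with probability $2x_i-x_{i-1}=x_{i-2}$. For $i\ge3$ this number has level $i-2$, so it is $y_{i-2}$. For $i=2$ the node is output $0$. By descending induction, the network is the one in a).

c) Realize $x_K$ by its binary expansion, using a path of $K$ splitters in which each splitter has an edge to an output. For odd $i\ge3$ we have $x_i=(1+x_{i-2})/4$, so this path contains a node with probability $x_j$. Add a splitter $G$ that points to this node and to output $2$.

Take a backbone of length $\ell$. Connect side edges $1,\dots,j$ to $G$, side edge $j+1$ to output $0$, side edges $j+2,\dots,\ell-1$ to output $2$, and side edge $\ell$ to output $3$. Connect the end edge to the node for $x_K$. Output $2$ receives
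$$\tfrac12(1-2^{-j})+2^{-j-1}-2^{1-\ell}=q_2.$$
Since $j$ is odd, $(1-2^{-j})x_j=x_{2j}=x_{K-1}$, so output $1$ receives $q_1$. Output $3$ receives $q_3$. Hence the network realizes $q$ with $n+1$ splitters.

The backbone contributes less than $2$ to $ET$, and $G$ less than $1$. The path is entered with probability at most $\frac12$, and then takes fewer than $2$ steps on average. So $ET<4$.
\end{proof}

The order of this lower bound cannot be improved.

\begin{Theorem}\label{thm_linear}
Fix $m$. Every optimal-sized network for a dyadic distribution of level $n\ge1$ on $m$ outputs has $ET=O_m(n)$.
\end{Theorem}

\begin{proof}
Fix $c$ with $2^c\ge m$, and build a node for every distribution of level at most $c$. This takes a number $c_m$ of splitters that depends only on $m$. For any distribution $p$, the numbers $\lfloor2^{c+1}p_i\rfloor$ sum to at least $2^{c+1}-m\ge2^c$. So one of these nodes has a distribution $d\le2p$. As in Theorem \ref{thm_alt}, a backbone of length at most $n$ now realizes the target. The optimal size is therefore some $N\le n+c_m$.

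For a network of this size, Lemma \ref{lem_size} gives $\det(I-Q)\ge2^{n-N}\ge2^{-c_m}$. The expected number of visits to a splitter $v$ is at most $((I-Q)^{-1})_{vv}$. This entry is a principal minor of $I-Q$ divided by $\det(I-Q)$, and the minor is at most $1$ by the formula in (\ref{eq_det}). Hence $ET\le2^{c_m}N$.
\end{proof}

\section{Networks with Two Inputs}\label{sec_two}

With one input and a fixed number of outputs, the constructions above need only boundedly many extra splitters for bounded latency. This changes when a network serves two inputs. Let $p_1,p_2\in(0,1)$ be the probabilities of output $1$ from the two inputs, and let $ET_1,ET_2$ be the expected latencies.

The next proof uses the sandpile group of the network \cite{HLMPPW}. Its use of integer token flows is in the spirit of Engel's probabilistic abacus \cite{Engel}.

\begin{Theorem}\label{thm_rel}
Let $b$ be the least common denominator of $p_1$ and $p_2$. Suppose that $c_1p_1+c_2p_2$ is an integer for some positive integers $c_1,c_2$. Then every network of size $N$ for $p_1,p_2$ satisfies
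$$c_1ET_1+c_2ET_2\ge\frac{2Nb}{2^N}.$$
\end{Theorem}

\begin{proof}
The group $\Gamma=\mathbb Z^N/\mathbb Z^NM$ of row vectors has order $\det M\le2^N$. Let $\mathbf h$ be the column vector of probabilities of output $1$. Since $M\mathbf h$ is an integer vector, $\mathbf x\mapsto\mathbf x\mathbf h$ defines a homomorphism from $\Gamma$ to $\mathbb Q/\mathbb Z$. Its image contains $p_1$ and $p_2$, so it has at least $b$ elements. The kernel thus has order $\kappa\le2^N/b$.

Let $\mathbf c$ be the row vector that places $c_1$ tokens at the first input and $c_2$ at the second. It lies in the kernel, so $\kappa\mathbf c=\mathbf yM$ for an integer vector $\mathbf y$. The expected numbers of visits of these tokens to the splitters are the entries of
$$\mathbf c(I-Q)^{-1}=2\mathbf cM^{-1}=\frac2\kappa\,\mathbf y.$$
Every splitter is reachable, so every entry is positive, and hence at least $2/\kappa$. The sum of the $N$ entries is $c_1ET_1+c_2ET_2$.
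\end{proof}

For example, a binary symmetric channel has $p_1+p_2=1$. If its crossover probability is $\frac ab$ in lowest terms and both latencies are at most $T$, then Theorem \ref{thm_rel} and Lemma \ref{lem_size} give
$$N\ge\log_2b+\log_2\log_2b-\log_2T.$$
For two consecutive nodes of the ladder, the bound of Theorem \ref{thm_rel} is essentially attained.

\begin{Theorem}\label{thm_tight}
Let $(p_1,p_2)=(x_n,x_{n-1})$ and $0\le k\le n-2$. The optimal size is $n$. The least value of $\max\{ET_1,ET_2\}$ over networks with at most $n+k$ splitters lies between $\frac23n2^{-k}$ and $\frac23n2^{-k}+3$.
\end{Theorem}

\begin{proof}
The ladder has size $n$, which is optimal by Lemma \ref{lem_size}. Since $2x_n+x_{n-1}=1$, Theorem \ref{thm_rel} gives, for $n\le N\le n+k$,
$$\tfrac13(2ET_1+ET_2)\ge\tfrac23N2^{n-N}\ge\tfrac23n2^{-k}.$$

For the upper bound, note that $x_i$ is the average of $0$ and $1-x_{i-1}$, and that $1-x_i$ is the average of $1$ and $x_{i-1}$. Give each input its own backbone of length $k$, with side edges to $0,1,0,1,\dots$. The two end edges must then realize $x_{n-k}$ and $x_{n-k-1}$ if $k$ is even, and their complements if $k$ is odd. One ladder with $n-k$ splitters does this, with its outputs exchanged if $k$ is odd. The total size is $n+k$. By (\ref{eq_ladder}), both latencies are at most $2+\frac23(n-k+1)2^{-k}$.
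\end{proof}

\section{Concluding Remarks}\label{sec_end}

Table \ref{table1} collects the results. Consider dyadic distributions of level at most $n$ on a fixed number of outputs, and for each take the best latency at optimal size. The worst case is bounded for at most three outputs, and is $\Theta(n)$ for four or more.

Two questions remain. The first is the true value of the constant in Theorem \ref{thm_prob}, which we expect to be far smaller than our proof gives. The second is whether every rational distribution on three outputs has an optimal-sized network with bounded latency. Theorem \ref{thm_three} covers only the dyadic ones.

\begin{table*}
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|c|}
\hline
Target & Size & Expected latency & Source\\
\hline
Probability $\frac ab$ & $n$ & $\le(\frac{3n}4+\frac14)\frac{2^n}b$ & \cite{ZCB}\\
 & $n+3$ & $\le6\frac{2^n}b$ & \cite{ZCB}\\
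 & $n$ & $O(1)$ & Theorem \ref{thm_prob}\\
 & $n+2$ & $<3\frac{2^n}b$ & Theorem \ref{thm_alt}\\
\hline
Dyadic distribution on three outputs & $n$ & $O(1)$ & Theorem \ref{thm_three}\\
\hline
The distribution $q$ on four outputs & $n$ & necessarily $>n/6$ & Theorem \ref{thm_four}\\
 & $n+1$ & $<4$ & Theorem \ref{thm_four}\\
\hline
The pair $(x_n,x_{n-1})$ at two inputs & $n+k$, for $k\le n-2$ & optimum $\frac23n2^{-k}+O(1)$ & Theorem \ref{thm_tight}\\
\hline
\end{tabular}
\caption{Size and expected latency. In every row, $n$ is the optimal size.}\label{table1}
\end{table*}

\appendix

In Lemmas \ref{lem_ext}--\ref{lem_round} there are two outputs, $0$ and $1$, and the value of a node is its probability of reaching output $1$. New splitters point only to each other, to the outputs and to the given nodes, and they create no loops. A set is $\varepsilon$-dense if every point of $[0,1]$ is within $\varepsilon$ of it. The constants $\eta,\varepsilon,H$ are those of Section \ref{sec_opt}.

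\begin{Lemma}\label{lem_ext}
Suppose we are given a node whose value $z$ has level $h\ge1$. Let $K\ge2h+8$, and let $y\in[\eta,1-\eta]$ have level at most $K$.

(a) A node of value $y$ can be built with at most $K-h$ new splitters.

(b) If a node of value $\frac12$ is also given, all but at most $h+8$ of these splitters can be placed on one backbone.
\end{Lemma}

\begin{proof}
(a) Since $2^hz$ is odd, there is an integer $0\le\Lambda<2^h$ with $\Lambda2^hz\equiv2^Ky\pmod{2^h}$. Put
$$\lambda=\Lambda2^{h-K},\qquad\lambda_1=y-\lambda z,\qquad\lambda_0=1-y-\lambda(1-z).$$
These numbers have sum $1$ and level at most $K-h$. They are nonnegative because $\lambda<2^{2h-K}\le\eta$. Using at most $K-h$ merges, send the token to the given node, output $1$ and output $0$ with probabilities $\lambda,\lambda_1,\lambda_0$.

(b) Let $d=0$ if $y\le\frac38$, let $d=1$ if $y\ge\frac58$, and let $d=\frac12$ otherwise. Then $2y-d$ lies in $[\eta,1-\eta]$ and has level at most $K-1$. Connect a side edge to the node of value $d$ and continue with $2y-d$. After $K-(2h+8)$ such steps, apply (a) with $2h+8$ in place of $K$.
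\end{proof}

\begin{Lemma}\label{lem_dense}
Suppose we are given a splitter whose value has level $s+1$, where $s\ge0$. With $H-1$ new splitters we can build a set $D$ of nodes whose values are $\varepsilon$-dense and have level at most $s+H$. The last node of $D$ has level exactly $s+H$. From each node of $D$, the given splitter is reached with probability at most $\varepsilon$.
\end{Lemma}

\begin{proof}
For $i=0,\dots,2^{20}-1$, build a backbone of length $20$ whose side edges go to the outputs according to the binary digits of $i2^{-20}$. Connect its end edge to the first node of the preceding backbone, or to the given splitter if $i=0$. If the end edge leads to value $z$, the new backbone has value $(i+z)2^{-20}$. This lies in $[i\varepsilon,(i+1)\varepsilon]$ and has level $\lev(z)+20$. Let $D$ consist of the first nodes of these backbones. To reach the given splitter, a token must take the end edge of backbone $0$.
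\end{proof}

\begin{Lemma}\label{lem_round}
Let $D\subseteq[0,1]$ be $\varepsilon$-dense. Let $c_1,\dots,c_r$ be positive numbers with $c_i\le2^8c_{i+1}$, and let $\tau\in[\frac32\eta,1-\frac32\eta]$. Then there are $d_1,\dots,d_{r-1}\in D$ and $y\in[\eta,1-\eta]$ such that
$$\sum_{i<r}c_id_i+c_ry=\tau\sum_{i\le r}c_i.$$
\end{Lemma}

\begin{proof}
We carry each rounding error to the next term. Let $\tau_1=\tau$. Given $\tau_i\in[0,1]$ with $i<r$, choose $d_i\in D$ within $\varepsilon$ of $\tau_i$, and put
$$\tau_{i+1}=\tau+\frac{c_i}{c_{i+1}}(\tau_i-d_i).$$
Then $|\tau_{i+1}-\tau|\le2^8\varepsilon<\eta/2$, so the process continues. The identity follows by telescoping, with $y=\tau_r$.
\end{proof}

\begin{Lemma}\label{lem_short}
Let $p$ be a dyadic distribution on three outputs. Let $\phi$ be an integer vector whose entries differ by at most $\Delta$, and whose differences have greatest common divisor $1$. If $\lev(\phi\cdot p)\le L$, then $F(p)\le3\Delta+3L+21$.
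\end{Lemma}

\begin{proof}
a) We first reduce to the case in which one weight has level at most $L$. Label output $i$ with $\phi_i$, and label each new splitter with the average of the labels it points to. Merges preserve the weighted sum of the three current labels, which is $\phi\cdot p$.

Merge as long as the level of the weights exceeds $L$ and the three labels are distinct. Since $\lev(\phi\cdot p)\le L$, the two labels in each merge have the same parity. So the labels remain integers. Each old label is an integer affine combination of the new ones, so the differences still have greatest common divisor $1$.

A merge that replaces the largest or smallest label reduces the range of the labels. This happens at most $\Delta$ times, at cost at most $1$ each. A merge that replaces the middle label leaves the new node in the middle and doubles its weight. A run of consecutive merges of this kind costs at most $2$. The total cost is therefore at most $3\Delta+2$.

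If we stop because the level is at most $L$, then (\ref{eq_merge}) finishes the proof. Otherwise two labels are equal, and the third differs from them by $1$. The weight $u$ of the third node then satisfies $\phi\cdot p\equiv\pm u\pmod1$, so $\lev(u)\le L$.

b) It remains to show that $F(u,v,w)\le3L+19$ when $\lev(u)\le L$. The case $u=1$ is trivial, and for $u=0$ one backbone suffices. So we may assume $\lev(u)=L\ge1$.

While the level exceeds $L$ and $\min\{v,w\}<(1-u)/4$, merge. Each such merge doubles the smaller of $v$ and $w$, and the total cost is less than $1$. Let $n$ be the level when we stop. If $n\le3L+13$, use $F\le n$. Otherwise $t=w/(1-u)$ lies in $[\frac14,\frac34]$. Treat the nodes of weights $w$ and $v$ as outputs $1$ and $0$.

Put $h=L+3$, and choose $d$ of level exactly $h$ with $|d-t|\le2^{-h}$. Realize $d$ by its binary expansion with $h$ splitters, the last of which has value $\frac12$. Take a backbone of length $L$. Connect side edge $i$ to the node of weight $u$ if the $i$th binary digit of $u$ is $1$, and to the node of value $d$ otherwise. The side edges of the second kind have total probability $c=1-u-2^{-L}$. The end edge must therefore lead to the value
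$$x=2^L(w-cd)=t+2^Lc(t-d)\in[\tfrac18,\tfrac78].$$
Since $2^Lc$ is an integer, $\lev(x)\le n-L$. Also $n-L\ge2h+8$. Lemma \ref{lem_ext}(b) builds a node of value $x$ with at most $n-L-h$ splitters.

The network has at most $n$ splitters, and all but at most $2h+8$ of them lie on two backbones. Its expected latency is at most $2L+18$. Adding the cost of the merges proves the claim.
\end{proof}

\end{document}
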